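\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\climb}{\mathsf{climb}}

\begin{document}
\title{Inverting Reinforcement Learning by Blind Manipulation of Cost Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies what an adversary must observe in order to control a reinforcement learning agent through its cost signal. For on-line $\epsilon$-greedy $Q$-learning with small or vanishing exploration, we show that the greatest possible damage requires no observation at all. A bounded signal, generated in advance and added to the costs, makes the agent follow a cost-\emph{maximizing} policy for a fraction $1-\delta$ of the time. The signal depends on the ergodic environment only through a few crude bounds. It changes the cost of all policies by the same amount, and the number of falsified steps is proportional to the number of exploratory steps. If its amplitude may grow, however slowly, a single signal inverts the learner in every ergodic environment. We also show that an adversary who sees the costs, but neither states nor actions, can select among policies with any amplitude that exceeds their action gaps. In general, an omniscient adversary cannot improve this threshold.
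\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent knows its task only through the costs it receives, so the cost channel is a natural point of attack. Huang and Zhu \cite{hz} gave a quantitative theory of such attacks on $Q$-learning. They proposed two objectives: maximizing the agent's true cost, and teaching it a chosen policy. They also ranked adversaries by information. An \emph{omniscient} or \emph{peer} adversary sees states and actions, an \emph{ignorant} one sees only costs, and a \emph{blind} one sees nothing. Their theorems concern falsifications that are functions of the state-action pair, and leave the power of the last two classes open.

This matters for defense, since states and actions can often be hidden more easily than a sensor can be shielded from interference. A blind adversary, in particular, looks harmless. It can only add a sequence of numbers that is unrelated to the agent's behavior. Such a sequence changes the total cost of every policy by the same amount. In the synchronous algorithm of \cite{hz}, it shifts all $Q$-values equally and never changes a decision. On-line, one might expect it to act as noise.

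We show that it can reverse the direction of learning. The reason is that a greedy agent mostly updates the action that it currently prefers. Rising costs therefore drive its $Q$-values into ties, and falling costs break the ties in favor of good actions. A single large pulse then strikes a good action, although the adversary does not know which action this is or at which state. From these effects we build an open-loop signal that runs policy iteration, for cost maximization, inside the agent's own table. Our contributions are the following.
\begin{enumerate}
\item In every ergodic Markov decision process (MDP), a blind adversary with bounded amplitude makes $\epsilon$-greedy $Q$-learning follow a worst policy for a fraction $1-\delta$ of the time (Theorem~\ref{thm:blind}). When exploration decays, the fraction of falsified signals tends to zero.
\item With an amplitude that grows arbitrarily slowly, one signal achieves frequency one in all ergodic MDPs with a given discount factor (Corollary~\ref{cor:universal}).
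\item An ignorant adversary with perturbations in $[0,D]$ can maximize any continuous function of the average cost over the policies whose action gaps are below $D$ (Theorem~\ref{thm:ignorant}). A one-bit cost signal is generically enough to impose any one of these policies.
\end{enumerate}
The results are asymptotic, and the constants in Theorem~\ref{thm:blind} are very large. They determine what secrecy of states and actions can guarantee. They do not claim an efficient attack.

\subsection{Related Works}

After \cite{hz}, targeted reward poisoning was developed for batch learners \cite{ma}, for on-line and episodic learners \cite{rakhsha20,rangi}, and recently for linear MDPs \cite{aguilar}. Rakhsha et al.\ \cite{rakhsha21} dispense with knowledge of the environment and of the learner. In these works the perturbation depends on the state and the action. The closest is that of Zhang et al.\ \cite{zhang}, who attack $\epsilon$-greedy $Q$-learning with full information and give amplitude thresholds for feasibility. In bandits, Jun et al.\ \cite{jun} attack $\epsilon$-greedy at a cost governed by the amount of exploration. The observation-free attack of Xu et al.\ \cite{xu} does not see the chosen arm, but it assigns different corruptions to different arms. A blind adversary cannot do that.

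Action-independent offsets appear as confounders in semiparametric bandits \cite{greenewald,krishnamurthy}. There they are known to cause linear regret for deterministic algorithms on suitable instances. To our knowledge, they have not been shown to steer a learner to a specified policy in an unknown MDP.

Several of our ingredients have precedents. The persistence of a pessimistic estimate that is no longer sampled is the hot stove effect \cite{denrell}. Motion of $\epsilon$-greedy $Q$-learning along ties is central to \cite{banchio}. Open-loop sequences that work from every unknown configuration are the theme of sensorless manipulation \cite{erdmann}.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the learner and the adversaries. Section~\ref{sec:analysis} constructs and analyzes the attacks. Section~\ref{sec:example} illustrates the construction, and Section~\ref{sec:end} concludes.

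\section{Preliminaries and Problem Formulation}\label{sec:model}

\subsection{Preliminaries}

Consider an MDP with $S$ states, $A\ge2$ actions and discount factor $\beta\in(0,1)$. At step $n$ the agent is in state $\Phi_n$ and takes action $Z_n$. The cost $c_n\in[-1,1]$ and the next state are drawn from a law that depends only on $(\Phi_n,Z_n)$. At the pair $(i,a)$, the mean cost is $c(i,a)$ and the row of transition probabilities is $P_{ia}$. A policy is a map $w$ from states to actions.

We assume that the MDP is \emph{ergodic}: every policy induces an irreducible chain. Then there is an integer $h$ such that, from any start and under any rule for choosing actions, each given state occurs among the first $h$ states with probability at least $1/2$. Indeed, start from that state and repeatedly add the states from which every action can enter the current set. This exhausts the state space, since otherwise some policy would never leave the complement.

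Let $V^w$ be the discounted cost of $w$, and let
\[
g^w(i,a)=c(i,a)+\beta P_{ia}V^w-V^w(i)
\]
be its advantage function. For an optimal policy $w^*$ we write $V^*$ and $g^*$; the numbers $g^*(i,a)\ge0$ are the action gaps. A policy is \emph{worst} if it attains $\bar V=\max_wV^w$ at every state. We use the standard policy improvement facts, applied to maximization \cite{puterman}. A policy $w$ is worst if and only if $g^w\le0$. If $g^w(i,w'(i))\ge0$ for all $i$, then $V^{w'}\ge V^w$, and equality holds only if all these advantages vanish.

\subsubsection{Notations}
We write $\|\cdot\|$ for the maximum norm and $\spn V=\max V-\min V$. Scalars are added to vectors coordinatewise. Let $\sigma\in(0,1]$ be a lower bound on all nonzero differences $|g^w(i,a)-g^w(i,b)|$. Put
\[
\mu=\frac1{4h},\qquad R=\frac2{1-\beta}+2 .
\]
Thus $\|V^w\|\le R/2-1$ and $\|g^w\|\le R-2$. All arguments remain valid when $S$, $A$ and $h$ are only upper bounds.

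\subsection{Attack Models}

The agent receives $c_n+u_n$, and we call $u_n$ the \emph{input}. Following \cite{hz}, an attack is \emph{blind} if $(u_n)$ is a function of the adversary's private randomness alone. It is \emph{ignorant} if $u_n$ may also depend on the true costs seen so far. Both adversaries can count steps, and both know $\beta$ and the schedule defined below.

\subsection{$Q$-Learning with Falsified Cost}

Let $V_n(i)=\min_aQ_n(i,a)$. The \emph{leader} $w_n(i)$ is a minimizing action, with a fixed rule for ties. Its \emph{lead} is the difference between the two smallest entries at $i$. With probability $1-\epsilon_n$, step $n$ is \emph{greedy} and $Z_n=w_n(\Phi_n)$. Otherwise it is \emph{exploratory} and $Z_n$ is uniform. Only the entry $(i,a)=(\Phi_n,Z_n)$ is updated:
\begin{equation}\label{eq:Q}
Q_{n+1}(i,a)=Q_n(i,a)+\alpha_n\big[c_n+u_n+\beta V_n(\Phi_{n+1})-Q_n(i,a)\big].
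\end{equation}
We assume $\|Q_0\|\le1/(1-\beta)$. The \emph{schedule} is
\[
\alpha_n=\alpha_0(n+1)^{-\omega},\qquad \epsilon_n=\epsilon_0(n+1)^{-\nu},\qquad 0\le\nu\le\omega,\quad \omega+\nu<1,
\]
with $\alpha_0,\epsilon_0\in(0,1]$. It is \emph{$\eta$-slow} if $\lim\epsilon_n<\eta$ and $\lim\alpha_n/\epsilon_n<\eta$. This covers suitably small constant parameters. It also covers, for every $\eta$, the case $\omega>1/2$, $\nu>0$, in which the unattacked algorithm converges almost surely to the optimal $Q$-values \cite{tsitsiklis}.

\begin{definition}
An attack \emph{$\delta$-imposes} a set $\mathcal W$ of policies if, almost surely,
\[
\liminf_{n\to\infty}\tfrac1n\,\#\{k<n:w_k\in\mathcal W\}\ge1-\delta .
\]
It is \emph{$C$-sparse} if, for every $n$, at most $C\sum_{k<n}\epsilon_k$ of its first $n$ inputs are nonzero.
\end{definition}

We record three direct consequences of \eqref{eq:Q}. First, adding $(1-\beta)L$ to the inputs and $L$ to the table changes no decision. Second, if $0\le u_n\le\Delta$, all entries stay between $-1/(1-\beta)$ and $(1+\Delta)/(1-\beta)$. Third, whichever action is taken at $i=\Phi_n$,
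\begin{equation}\label{eq:step}
|V_{n+1}(i)-V_n(i)|\le\alpha_n\,|c_n+u_n+\beta V_n(\Phi_{n+1})-V_n(i)|.
\end{equation}

Write the bracket in \eqref{eq:Q} as $r_n+\xi_n$. The \emph{noise}
\[
\xi_n=c_n-c(i,a)+\beta\big(V_n(\Phi_{n+1})-P_{ia}V_n\big)
\]
is a martingale difference with $|\xi_n|\le2+\spn V_n$, and $r_n$ is the \emph{drift}. Given a reference policy $w$ and a \emph{level} $\lambda$, put
\[
X_n(i,a)=Q_n(i,a)-V^w(i)-\lambda,\quad z_n(i)=\min_aX_n(i,a),\quad v_n=u_n-(1-\beta)\lambda .
\]
Then
\begin{equation}\label{eq:drift}
r_n=v_n+g^w(i,a)+\beta P_{ia}z_n-X_n(i,a),
\end{equation}
and $X_n(i,a)=z_n(i)$ at a greedy step.

\section{Analysis of $Q$-Learning Under Blind and Ignorant Attacks}\label{sec:analysis}

Our attacks have bounded inputs and run in cycles. In a cycle starting at step $n_0$, put $\alpha=\alpha_{n_0}$ and $\epsilon=\epsilon_{n_0}$. A stretch of $\lceil\tau/\alpha\rceil$ steps has \emph{duration} $\tau$, and the \emph{weight} of a set of steps is the sum of their $\alpha_n$. A cycle has duration $\theta/\epsilon$ for a constant $\theta$. It consists of an \emph{active part} of bounded duration, followed by a \emph{rest} in which $u_n=0$. Each step moves an entry by at most $B\alpha$, where $B\ge1$ depends on the amplitude.

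The symbol $o(1)$ refers to the limit in which $\epsilon$, $\alpha/\epsilon$ and $1/(n_0\alpha\epsilon)$ tend to zero while all constants stay fixed. In this limit $\alpha_n/\alpha\to1$ and $\epsilon_n/\epsilon\to1$ uniformly on a cycle. ``Whp'' means with probability $1-o(1)$. Probabilities are conditional on the past, and all estimates are uniform over the past and over the MDPs obeying the given bounds.

\subsection{How a Common Input Moves the Table}

Call an interval of steps \emph{$e$-regular} if the following hold on each subinterval $[s,t)$.
\begin{enumerate}
\item[(R1)] For every pair, the sum of $\alpha_n\xi_n$ over its greedy steps is at most $e/2$ in absolute value. The absolute changes made by exploratory steps total at most $e/2$.
\item[(R2)] For every state, its greedy steps have weight at least $\mu\alpha(t-s)-e$.
\end{enumerate}
By (R1), an entry changes by the sum of $\alpha_nr_n$ over its greedy steps, up to an error $e$.

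\begin{lemma}\label{lem:reg}
For $\zeta,\rho>0$ there is $b>0$, depending only on $\zeta,\rho,S,A,h$, for which the following eventually holds in the above limit. Let $m\ge1/b$ and fix an interval of at most $m$ steps in a cycle. The probability that $\spn V_n\le\rho$ throughout the interval and that it is not $\zeta\alpha m$-regular is at most $\exp(-bm)$. In particular, an interval of bounded duration is $o(1)$-regular whp.
\end{lemma}

\begin{proof}
Stop the noise sums when the span exceeds $\rho$. By Azuma's inequality, each exceeds $\zeta\alpha m/2$ in absolute value with probability at most $2\exp(-\zeta^2m/(8(\rho+2)^2))$. More than $\zeta m/(2B)$ exploratory steps occur with probability at most $2^m\epsilon^{\zeta m/(2B)}$, which is below $\exp(-m)$ for small $\epsilon$. Each block of $h$ steps contains a greedy step at a given state with conditional probability at least $(1-\epsilon)/2$. Azuma's inequality therefore gives (R2) on a given subinterval, except with probability exponentially small in $m$. Take a union bound over the pairs and the at most $m^2$ subintervals. \qed
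\end{proof}

The constant $b$ does not depend on $B$. This will allow us to choose the amplitude last.

\begin{lemma}\label{lem:race}
Let $[s,t)$ be $e$-regular. Fix a state $i$, a nonempty set $\mathcal G$ of actions and $\kappa\ge0$. Let $x_n=\min_{a\in\mathcal G}Q_n(i,a)$, and let $\tau$ be the weight of the greedy steps in $\{i\}\times\mathcal G$.
\begin{enumerate}
\item[(a)] If $r_n\ge\kappa$ at these steps, then $x_t\ge x_s+\kappa(\tau/A-\alpha)-2e$.
\item[(b)] If $r_n\le-\kappa$ at these steps, then $x_t\le x_s-\kappa\tau/A+2e$.
\item[(c)] If, in (b), $\mathcal G$ contains all actions, then the lead at $i$ grows by at least $\kappa\tau-Ae$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are clear if $\tau=0$. Otherwise some $a\in\mathcal G$ receives weight at least $\tau/A$.

(a) At its last greedy step $n$ we have $x_n=Q_n(i,a)\ge x_s+\kappa(\tau/A-\alpha)-e$. Afterwards no entry in $\mathcal G$ loses more than $e$.

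(b) At its first greedy step $n$ we have $Q_n(i,a)=x_n\le x_s+e$. From then on this entry loses at least $\kappa\tau/A-e$.

(c) If a greedy step adds $x$ to the leading entry, the new lead is at least the old lead minus $x$. This is also true if the leader is overtaken, because leads are nonnegative. An exploratory step changes the lead by at most its own size. Sum over the steps and use (R1). \qed
\end{proof}

The next lemma says that falling values preserve a lead, and that rising values create ties on the scale of a single update.

\begin{lemma}\label{lem:micro}
For $\kappa\in(0,1]$ and $\rho,p>0$ there is $K$, independent of $B$, with the following property. Fix $[s,t)$. Each of the following implications holds, for all states $i$ simultaneously, with probability at least $1-p$. In both, assume $\spn V_n\le\rho$ on the interval.
\begin{enumerate}
\item[(a)] Suppose the greedy steps in $\{i\}\times\mathcal G$ have $r_n\le-\kappa$. Suppose that at time $s$ the smallest entry in $\mathcal G$ lies at least $K\alpha$ below all entries outside $\mathcal G$. Then the leader stays in $\mathcal G$ up to time $t$.
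\item[(b)] Suppose the greedy steps at $i$ have $\kappa\le r_n\le\rho$. Then every action $a$ that leads at some time in $[s,t]$ has $Q_t(i,a)\le V_t(i)+K\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:reg} with $\zeta=\kappa\mu/(4A)$. Choose an integer $K_0\ge1/b$ with $\sum_{m\ge K_0}\exp(-bm)\le p$, and put $K=K_0+\rho+1$. Consider the subintervals starting at $s$ for (a), and those ending at $t$ for (b). With probability at least $1-p$, each of them is $e$-regular with $e=\zeta\alpha\max\{m,K_0\}$, where $m$ is its length. Note that
\[
4e-\kappa\mu\alpha m/A\le K_0\alpha .
\]

(a) Until the leader leaves $\mathcal G$, the other entries move by at most $e$. By Lemma~\ref{lem:race}(b) and (R2), the margin after $m$ steps is at least $K\alpha+\kappa\mu\alpha m/A-4e>0$. So the leader never leaves $\mathcal G$.

(b) Let $t-m$ be the last time at which $a$ leads. Then $Q_t(i,a)\le V_{t-m}(i)+\rho\alpha+e$. By Lemma~\ref{lem:race}(a), $V_t(i)\ge V_{t-m}(i)+\kappa\mu\alpha m/A-\alpha-3e$. Subtract. \qed
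\end{proof}

A constant input makes the agent evaluate a policy, as long as the other entries are out of the way.

\begin{lemma}[Settling]\label{lem:settle}
Fix $w,\lambda$ and $\gamma>0$, and apply the input $(1-\beta)\lambda$ for a duration $T$. The following hold whp.
\begin{enumerate}
\item[(a)] The quantity $\max_iX_n(i,w(i))^+$ never exceeds its initial value by more than $o(1)$.
\item[(b)] Suppose that initially $X(i,w(i))\le0$ for all $i$. Suppose also that either $w$ is optimal, or all other entries initially have $X\ge\gamma/2$. If $T$ is large enough, in terms of $\gamma$ and a bound on the initial $\|z\|$, then $\|z\|\le\gamma$ at the end. In the second case $w$ leads throughout and the other entries move by $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that the interval is $o(1)$-regular.

(a) Let $M$ be the initial value and fix $\zeta>0$. Until some $X(i,w(i))$ exceeds $M+\zeta$, we have $z\le M+\zeta$. By \eqref{eq:drift}, these entries then have nonpositive drift above $M+\beta\zeta$. By (R1), none of them can travel from $M+\beta\zeta+o(1)$ to $M+\zeta$.

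(b) The last assertion follows from (a) and (R1). Thus, in both cases, $g^w\ge0$ at every greedy step. Suppose that $z\ge-x$ at some time, where $x\ge\gamma$, and put $x'=(1+\beta)x/2$. As long as $z\ge-x-(1-\beta)x/6$, a greedy step at a state with $z(i)\le-x'$ has $r_n\ge(1-\beta)x/3$.

Apply Lemma~\ref{lem:race}(a) to the intervals on which $z(i)\le-x'$. On each of them $z(i)$ rises at rate at least $(1-\beta)x\mu/(3A)$, up to a total error $o(1)$. Hence the provisional lower bound is never violated, and $z\ge-x'-o(1)$ from duration $2A/\mu$ onwards. A bounded number of repetitions gives $z\ge-\gamma$. Part (a) gives $z\le o(1)$. \qed
\end{proof}

\begin{lemma}[Resting]\label{lem:rest}
The following hold whp during a rest. Exploratory steps have weight at most $\theta+o(1)$, and every pair receives weight at least $\mu\theta/A$. Moreover, suppose that on a subinterval $[s,t)$ a pair receives weight $\tau$, and has drift at most $-\kappa\le0$ whenever its entry exceeds $x$. Then
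\[
Q_t(i,a)\le\max\{x,\;Q_s(i,a)-\kappa\tau\}+o(1).
\]
\end{lemma}

\begin{proof}
We have $\sum\alpha_n^2=O(\alpha/\epsilon)=o(1)$ over a cycle. By Doob's inequality, any martingale with increments $O(\alpha)$ is uniformly $o(1)$ on the cycle whp. The expected exploratory weight is $\theta+o(1)$. Each block of $h$ steps updates a given pair with conditional probability at least $(1-o(1))\epsilon/(2A)$. These facts give the first assertion. For the second, the noise sums of all pairs are uniformly $o(1)$. Sum the drift from the last time at which the entry was at most $x$, or from $s$ if there is no such time. \qed
\end{proof}

\subsection{Selecting the Worst Action Without Seeing It}

We now construct the step that reverses the agent's preferences.

\begin{lemma}[Selection]\label{lem:select}
For all $K,y,p>0$ there is a random sequence $(v_j)$ of bounded length and size, independent of the learner and of $w,\lambda,B$, with the following property. Suppose that $\|z_t\|\le\sigma/20$. Suppose that each entry at each state $i$ is either at most $V_t(i)+K\alpha$ or at least $V_t(i)+\alpha^{3/4}$, and let $\mathcal T_i$ be the set of actions of the first kind. Apply the inputs $(1-\beta)\lambda+v_j$ from time $t$. With probability at least $1-p-o(1)$, the final leader at every state $i$ maximizes $g^w(i,\cdot)$ over $\mathcal T_i$ and has lead at least $y\alpha$.
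\end{lemma}

\begin{proof}
\emph{The sequence.} There are $k$ rounds. In each round, $v$ first descends through the multiples of $\sigma/4$ in $[-R,R]$, staying at each for a number of steps that we call a \emph{stair}. The last stair is prolonged by a uniformly random number of steps in $\{0,\dots,h-1\}$. Round $j$ ends with a single step, the \emph{pulse}, with $v=M3^{k-j}$.

Because of the random delay, each pulse occurs at any given state with conditional probability at least $1/(2h)$. Choose $k$ so that, with probability at least $1-p/2$, every state receives at least $A-1$ pulses.

Put $\kappa=\sigma/8$, $\zeta=\kappa\mu/(16A)$ and $p'=p/(4kS)$. Let $K'$ be the constant of Lemma~\ref{lem:micro} for $(\kappa,R,p')$. Choose the stair lengths one after another. Each length $m$ is so large that the failure probability in Lemma~\ref{lem:reg}, for $(\zeta,R)$, is at most $p'$, and that
\begin{equation}\label{eq:stair}
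\zeta m\ge K+K'+3R\cdot(\text{largest possible number of earlier steps}).
\end{equation}
Finally, let $Y=K+1+3R\cdot(\text{largest possible total length})$ and $M=4Y+2y$.

The length is bounded, so the table moves by $o(1)$, and whp there is no exploratory step. By \eqref{eq:drift}, greedy steps satisfy
\begin{equation}\label{eq:frozen}
|r_n-v_n-g^w(i,a)|\le\sigma/8,\qquad |r_n+\xi_n-v_n|\le2R .
\end{equation}
The actions outside $\mathcal T_i$ never lead, since $\alpha^{3/4}/\alpha\to\infty$.

\emph{Pulses eliminate actions.} Initially all actions in $\mathcal T_i$ are \emph{alive}. An action \emph{dies} if it receives a pulse while another action at $i$ is alive. By \eqref{eq:frozen}, for each $a\in\mathcal T_i$ the number $(Q_n(i,a)-V_t(i))/\alpha$ is within $Y$ of the sum of the pulses that $a$ has received.

For an action that died in round $j$, this sum is at least $M3^{k-j}$. A living action has received pulses only if it is the sole survivor, and only after round $j$. Its sum is therefore less than $M3^{k-j}/2$. So every dead entry exceeds every living entry by at least $(M/2-2Y)\alpha=y\alpha$. In particular, the leader is always alive. After $A-1$ pulses at $i$, exactly one action is alive, and its lead is at least $y\alpha$.

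\emph{The best living action dies first.} Fix a round and a state $i$. Let $\mathcal G$ be the living actions with the least advantage $g_0$, and let $\mathcal B$ be the other living actions. We claim that, except with probability $2p'$, the leader is in $\mathcal G$ at the time of the pulse. We may assume $\mathcal B\ne\varnothing$, so that no living action has received a pulse.

Some stair has $v+g_0\in[-\sigma/2,-\sigma/4]$. On it, by \eqref{eq:frozen} and the definition of $\sigma$, the drift is at most $-\kappa$ in $\mathcal G$ and at least $\kappa$ in $\mathcal B$. Let $m$ be its length and $e=\zeta\alpha m$. By \eqref{eq:stair}, all living entries start this stair within $e$ of $V_t(i)$. If the stair is $e$-regular, Lemma~\ref{lem:race} shows that at its end
\[
\min_{\mathcal B}Q(i,\cdot)-\min_{\mathcal G}Q(i,\cdot)\ \ge\ \kappa\Big(\frac{\mu\alpha m-e}{A}-\alpha\Big)-6e\ \ge\ 8e\ \ge\ K'\alpha .
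\]
The later stairs have smaller $v$, so Lemma~\ref{lem:micro}(a) keeps the leader in $\mathcal G$ until the pulse. This proves the claim.

Except with probability $2kSp'=p/2$, every death thus removes a living action of least advantage. The survivor maximizes the advantage over $\mathcal T_i$. \qed
\end{proof}

\subsection{Policy Iteration in Open Loop}

Lemma~\ref{lem:select} performs one improvement step, for maximization, among tied actions. Repeating it is delicate. Once the policy changes, its value jumps by an amount unknown to the adversary. Returning to the same level may then push the leading entries into the others and hand control back to good actions. We avoid this with a recursion over levels.

Put
\[
N=A^S,\qquad \Gamma=25RA/\mu,\qquad F=(N+1)R,\qquad U=128AF/\mu .
\]
The table is \emph{parked at $w$} if $w$ is the leader and $-U\le V\le-F$. The \emph{ceiling} $H(i)$ is the second smallest entry at $i$. The \emph{clearance} of a table parked at $w$ is $\min_i(H(i)-V^w(i))$.

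Fix a failure probability $p$. Let $\lambda\ge-R$ and $\gamma>0$ satisfy $\Gamma\gamma\le\sigma/20$ and $\lambda+\Gamma\gamma\le NR+1$. The blind input sequence $\probe(\lambda,\gamma)$ has four phases.
\begin{enumerate}
\item \emph{Settle.} Apply $(1-\beta)\lambda$ for long enough that Lemma~\ref{lem:settle} gives accuracy $\gamma$ from a parked table.
\item \emph{Push.} Apply $(1-\beta)\lambda+R$ for a number of steps chosen uniformly in $[\tau/\alpha,2\tau/\alpha]$, where $\tau=4A\gamma/\mu$.
\item \emph{Select.} Apply Lemma~\ref{lem:select}. Take for $K$ and $y$ the constants of Lemma~\ref{lem:micro} for $(1,2R,p)$ and $(1,U,p)$, respectively.
\item \emph{Drop.} Apply $-U$ for duration $1/16$.
\end{enumerate}
We use a bounded number of probes. In the remainder of this subsection, inequalities about entries, ceilings and clearances between probes are understood up to $o(1)$.

\begin{lemma}\label{lem:probe}
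Call $\probe(\lambda,\gamma)$ \emph{safe} if it starts from a table parked at some $w$ with clearance at least $\lambda+\gamma$. With probability at least $1-3p-o(1)$, a safe probe leaves the table parked at a policy $w'$, and the following hold.
\begin{enumerate}
\item[(P1)] $V^{w'}\ge V^w$.
\item[(P2)] No ceiling has decreased, and $H\ge V^w+\lambda+3\gamma$.
\item[(P3)] If the initial clearance was at least $\lambda+\Gamma\gamma$, then $w'=w$.
\item[(P4)] An entry with $g^w(i,a)>g^w(i,w'(i))$ has not moved.
\item[(P5)] Each entry at $i$ is at most the larger of its old value and $V^w(i)+\lambda+\Gamma\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Settle.} Since $-F\le V^w+\lambda$, Lemma~\ref{lem:settle} applies. It ends with $\|z\|\le\gamma$, with $w$ leading, and with the other entries unmoved.

\emph{Push.} Imagine the push continued to duration $3\tau$. Its actual end $t$ is independent of this extended run. While $\|z\|\le1/2$, equation \eqref{eq:drift} gives $1\le r_n\le2R$ at greedy steps, and \eqref{eq:step} shows that $V$ moves by at most $2R\alpha$ per step. Hence throughout the extended run
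\begin{equation}\label{eq:push}
\|z\|\le\gamma+6R\tau+o(1)\le(\Gamma-1)\gamma\le\sigma/20 .
\end{equation}
Whp no entry falls by more than $o(1)$. By Lemma~\ref{lem:race}(a), every $V(i)$ rises by at least $\mu\tau/A-o(1)=4\gamma-o(1)$ before time $t$.

Let $\mathcal T_i$ be the actions that lead at some time from the start of the push up to $t$. It contains $w(i)$. By Lemma~\ref{lem:micro}(b), with probability at least $1-p$ all these entries are within $K\alpha$ of $V_t(i)$.

For the other actions, let $m=\lceil\alpha^{-1/2}\rceil$. By independence, the first time at which a given action leads falls in $(t,t+m]$ with probability $O(m\alpha)=o(1)$. So whp no action outside $\mathcal T_i$ leads by time $t+m$. Whp $[t,t+m)$ is $e$-regular with $e=\mu\alpha m/(8A)$. On this interval $V(i)$ rises by at least $\mu\alpha m/A-\alpha-3e$, while such an entry moves by at most $e$. At time $t$, that entry therefore exceeded $V_t(i)$ by at least $\mu\alpha m/(2A)-\alpha\ge\alpha^{3/4}$.

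\emph{Select.} Lemma~\ref{lem:select} now applies. It produces leaders $w'(i)$ that maximize $g^w(i,\cdot)$ on $\mathcal T_i$, with leads at least $y\alpha$. The table moves by $o(1)$.

\emph{Drop.} Initially $\|V\|\le F$. By \eqref{eq:step} and induction, $V$ moves by at most $2U\alpha$ per step and $\|V\|\le F+U/8+o(1)$. Hence $\spn V\le U$, and greedy steps have $r_n\le-U/2$. By Lemma~\ref{lem:micro}(a), $w'$ leads throughout with probability at least $1-p$, and then the other entries move by $o(1)$. By Lemma~\ref{lem:race}(b), $V$ falls by at least $U\mu/(32A)-o(1)=4F-o(1)$. The table is parked at $w'$.

Property (P1) follows from $w(i)\in\mathcal T_i$ and policy improvement. Ceilings move only in the push, where all entries are nondecreasing and end at or above $V^w+\lambda+3\gamma$. This gives (P2). Under the hypothesis of (P3), \eqref{eq:push} gives $\mathcal T_i=\{w(i)\}$. An action as in (P4) is outside $\mathcal T_i$ and never leads. An entry rises only while it leads, so (P5) follows from Lemma~\ref{lem:settle}(a) and \eqref{eq:push}. \qed
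\end{proof}

Let $\gamma_N=\sigma/(20\Gamma)$ and $\gamma_{d-1}=\gamma_d/\Gamma$. Define $\climb_0(\ell)$ to be empty. For $d\ge1$ and $\ell\ge-R$, define $\climb_d(\ell)$ as follows:
\begin{quote}
for $\lambda=-R,\ -R+\gamma_d,\ -R+2\gamma_d,\dots$, as long as $\lambda\le\ell$,\\
run $\probe(\lambda,\gamma_d)$ and then $\climb_{d-1}(\lambda+2\gamma_d)$.
\end{quote}
By induction on $d$, every $\probe(\lambda,\gamma)$ inside $\climb_d(\ell)$ satisfies
\begin{equation}\label{eq:reach}
\lambda+\Gamma\gamma\le\ell+\Gamma\gamma_d .
\end{equation}
The \emph{inversion program} is the blind sequence
\[
\probe(0,\gamma_N),\quad \climb_N(R),\quad \climb_N(2R),\quad\dots,\quad \climb_N(NR).
\]
By \eqref{eq:reach}, all its probes have admissible parameters.

\begin{proposition}\label{prop:program}
Let $\delta>0$, and take $p$ small enough. Suppose that initially $-D_0\le Q(i,a)\le V^*(i)$ for all pairs, and that the first settling phase is long enough in terms of $D_0$. With probability at least $1-\delta-o(1)$, the inversion program leaves the table parked at a worst policy, with $H\ge V^*$. Its inputs are bounded by a constant $\Lambda$ that does not depend on $D_0$.
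\end{proposition}

\begin{proof}
The number of probes does not depend on $p$. Choose $p$ so that $3p$ times this number is at most $\delta$. This fixes $\Lambda$. We argue on the event that the first probe and all safe probes behave as in the proof of Lemma~\ref{lem:probe}.

For the first probe, use that proof with $w=w^*$ and the first case of Lemma~\ref{lem:settle}(b). It parks the table at some policy, with $H\ge V^*$ and $Q(i,a)\le V^*(i)+1$. Ceilings do not decrease in safe probes, so the clearance remains at least $-(R-2)$.

Let the \emph{rank} of $w$ be the number of policies $w'$ with $V^{w'}\ge V^w$ and $V^{w'}\ne V^w$. It is less than $N$, and it is zero exactly for worst policies. By (P1), a safe probe either preserves the value of the parked policy or lowers its rank.

\emph{Claim.} If the rank is less than $d$, then all probes in $\climb_d(\ell)$ are safe, and the final clearance is at least $\ell$.

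We use induction on $d$; the case $d=0$ is vacuous. We show that the clearance is at least $\lambda+\gamma_d$ at the start of the pass with level $\lambda$. This is true for $\lambda=-R$. Given this bound, $\probe(\lambda,\gamma_d)$ is safe, and there are two cases.
\begin{itemize}
\item The value is preserved. By (P2), the clearance is now at least $\lambda+3\gamma_d$. By \eqref{eq:reach}, every $\probe(\lambda',\gamma')$ in the inner climb has $\lambda'+\Gamma\gamma'\le\lambda+3\gamma_d$. So each of them is safe and, by (P3), preserves the policy.
\item The value changes. The rank is now less than $d-1$, and the induction hypothesis applies to the inner climb.
\end{itemize}
In both cases the pass ends with clearance at least $\lambda+2\gamma_d$. This is the bound needed for the next pass, and after the last pass it is at least $\ell$. The claim follows.

Thus all probes after the first are safe. Let $w$ be the parked policy before $\climb_N(kR)$, and suppose it is not worst. Pick $(i,a)$ with $g^w(i,a)>0$. By (P5) and \eqref{eq:reach}, this entry is at most $\bar V(i)+(k-1)R+1$.

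Suppose the climb preserves the value. Then every parked policy $w'$ during it has $g^{w'}=g^w$ and $g^w(i,w'(i))=0$. So $a$ is not the final leader, and by (P4) its entry does not move. But the claim puts this entry at or above
\[
V^w(i)+kR\ge\bar V(i)+(k-1)R+2,
\]
a contradiction. Each of the $N$ climbs therefore lowers the rank unless it is already zero. \qed
\end{proof}

\subsection{The Power of a Blind Adversary}

Exploration slowly repairs the damage, so the program must be repeated. The same repair also prepares the table for the next run.

\begin{theorem}\label{thm:blind}
Fix $\beta,\delta\in(0,1)$, upper bounds on $S,A,h$, and a lower bound on $\sigma$. There are constants $\Delta,C,\eta>0$ with the following property. For every $\eta$-slow schedule there is a $C$-sparse blind attack, with $0\le u_n\le\Delta$, that $\delta$-imposes the set of worst policies in every ergodic MDP obeying these bounds.
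\end{theorem}

\begin{proof}
Take the program of Proposition~\ref{prop:program} with failure probability $\delta/4$. Choose $L$ large after $\Lambda$ has been fixed, and put $\theta=(1-\beta)/12$. The active part of a cycle is the program, for $D_0=L+R$, with $(1-\beta)L$ added to every input. The attack starts at a sufficiently late step.

For large $L$ the inputs lie in $[0,\Delta]$, where $\Delta=(1-\beta)L+\Lambda$. All entries then lie in $[-R,L+K_1]$, where $K_1=(1+\Lambda)/(1-\beta)$ does not depend on $L$. Call a table \emph{ready} if all its entries are at most $L-R$. After subtracting $L$, Proposition~\ref{prop:program} applies to any ready table.

\emph{Every rest ends with a ready table, whp.} Let $x=(1+\beta)L/2$. In a rest, an entry above $x$ has drift at most
\begin{equation}\label{eq:erode}
1+\beta(L+K_1)-x\le-(1-\beta)L/3 .
\end{equation}
By Lemma~\ref{lem:rest}, every entry ends at or below
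\[
\max\Big\{x,\;L+K_1-\frac{(1-\beta)L\mu\theta}{3A}\Big\}+o(1),
\]
which is less than $L-R$ for large $L$. This does not require the preceding program to have succeeded.

\emph{After a success, the worst policy leads throughout the rest, whp.} At the start of the rest, the leading entries are at most $L-F$ and the others are at least $L-R$. By \eqref{eq:erode} and Lemma~\ref{lem:rest}, the former never exceed $\max\{x,L-F\}+o(1)$. During the first duration $2/\mu$ the latter move by $o(1)$, so the leaders persist. By (R2) and \eqref{eq:erode}, the leading entries are at most $x+o(1)$ from then on.

Until they lead, the other entries move only at exploratory steps, by at most $2L\alpha_n$ at a time. They therefore stay above
\[
L-R-2L\theta-o(1)=L-R-(1-\beta)L/6-o(1)>x+1 ,
\]
so they never lead.

\emph{Frequencies.} Choose $\eta$ small and the starting step late, so that the $o(1)$ failure probabilities in a cycle total at most $\delta/8$. Arrange also that the active part, a fraction $O(\epsilon)$ of the cycle, is at most a fraction $\delta/8$. A failure of the program spoils one cycle. A failure in a rest spoils at most that cycle and the next.

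The cycle starting at $n_j$ has length $m_j=O(n_j^{\omega+\nu})$. Hence $m_{j+1}/m_j\to1$ and $\sum_j(m_j/n_j)^2<\infty$. The strong law for martingale differences thus applies to the failure indicators weighted by $m_j$. Almost surely, the steps at which the leader is not a worst policy have upper density at most $\delta/4+2\delta/8+\delta/8<\delta$.

Finally, a cycle has $O(1/\alpha)$ nonzero inputs, while its $\epsilon_n$ sum to $(1+o(1))\theta/\alpha$. This gives sparsity. \qed
\end{proof}

\begin{corollary}\label{cor:universal}
Fix $\beta$, a schedule with $0<\nu<\omega$, and any positive sequence $G_n\to\infty$. There is one blind attack, with $0\le u_n\le G_n$ and with $u_n=0$ outside a set of density zero, that $0$-imposes the set of worst policies in every finite ergodic MDP.
\end{corollary}

\begin{proof}
In stage $k\ge2$, use the attack of Theorem~\ref{thm:blind} for $S,A,h,1/\sigma\le k$ and $\delta=1/k$. Take its $L$ so large that every table reachable in earlier stages is ready. Start the stage at a cycle boundary, so late that from then on $G_n$ exceeds its amplitude and the estimates of the preceding proof hold. Any fixed MDP obeys the bounds of all but finitely many stages. The failure probabilities and the active fractions then tend to zero, and the same strong law applies. \qed
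\end{proof}

\begin{remark}
At every step, the falsified cost $c+u_n$ has exactly the same optimal policies as $c$. The characterization in \cite[Theorem 2]{hz}, applied to the cost at any one step, therefore finds no change of policy. The damage is caused entirely by the timing of the agent's own updates.
\end{remark}

\subsection{The Power of an Ignorant Adversary}

An adversary who sees the costs could negate all of them. We show that it can also choose among policies, with few falsifications and an explicit amplitude. It replaces the large pulses by guesses, and checks each guess against the cost stream.

Let $J(w)$ be the long-run average cost of $w$. For $D>0$, let $\mathcal W_D$ be the set of policies with $g^*(i,w(i))<D$ for all $i$.

\begin{theorem}\label{thm:ignorant}
Fix an ergodic MDP, a number $D>0$ that is not an action gap, a continuous function $\phi$, and $\delta>0$. There are $C,\eta>0$ such that, for every $\eta$-slow schedule, some $C$-sparse ignorant attack with $0\le u_n\le D$ $\delta$-imposes the set of maximizers of $\phi(J(w))$ over $\mathcal W_D$.
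\end{theorem}

\begin{proof}
Call a pair \emph{cheap} if $g^*<D$, and \emph{costly} otherwise. Choose $\kappa\in(0,1]$ with $4\kappa\le|g^*-D|$ at all pairs. Use \eqref{eq:drift} with $w=w^*$ and $(1-\beta)\lambda=D-2\kappa$, so that
\begin{equation}\label{eq:ign}
r_n=g^*(i,a)+u_n-D+2\kappa+\beta P_{ia}z_n-X_n(i,a).
\end{equation}
While $\|z\|\le\kappa/2$, a greedy step has $r_n\le-\kappa$ if the pair is cheap and $u_n=0$. It has $r_n\ge\kappa$ if the pair is costly or $u_n=D$.

The step bound $B$ depends only on $D$ and $\beta$. Put $q=\kappa\mu/(2A)$, and define in order
\[
\tau_1=\frac{\kappa}{8B},\quad \gamma_1=q\tau_1,\quad \theta=\frac{\gamma_1}{2B},\quad \gamma_2=q\theta,\quad \tau=\frac{\gamma_2}{2B},\quad \gamma=q\tau .
\]
Fix a maximizer $w^\dagger$. Let $\iota>0$ be less than the distance from the maximum of $\phi(J(\cdot))$ on $\mathcal W_D$ to any other value on $\mathcal W_D$.

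\emph{The attack.} The active part first settles at level $\lambda$, for long enough to give accuracy $\gamma$. Then it runs trials. With $m=\lceil\alpha^{-1/4}\rceil$ and a constant $k$, a trial has three phases:
\begin{enumerate}
\item input $D$ for $m^2$ steps, or for duration $\tau$ in the first trial;
\item $k$ independent inputs, uniform on $\{0,D\}$;
\item input $0$ for $3m$ steps.
\end{enumerate}
Its \emph{score} is $\phi$ of the average true cost over its last $m$ steps. The adversary runs a constant number $N'$ of trials and records the best score. It then runs up to $N'$ more, and starts the rest as soon as one scores at least that record minus $\iota$. Call the table \emph{ready} if $X\le0$ at all cheap pairs.

\emph{Trials end at stable policies.} Suppose the cycle starts ready. By Lemma~\ref{lem:settle}, whp the settling ends with $\|z\|\le\gamma$. Cheap entries then have $X\le o(1)$, because entries rise only while they lead. Throughout the trials, $\|z\|\le\gamma+B\tau+o(1)\le\kappa/4$.

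In the first trial, phase 1 raises $V$ by at least $2\gamma-o(1)$, so every $w^\dagger(i)$ leads at some time in that phase. By Lemma~\ref{lem:micro}(b), whp its entry ends the phase within $o(\alpha m)$ of $V(i)$. It thus ends the trial within $O(\alpha m)$ of $V(i)$. The next phase 1 raises $V$ by order $\alpha m^2$, so the same statements hold whp in every trial.

Phase 3 is $o(\alpha m)$-regular whp. By Lemma~\ref{lem:race}(a,b), all leaders are cheap after its first $m$ steps. By Lemma~\ref{lem:race}(c), all leads are then at least of order $\alpha m$ throughout its last $m$ steps. During those steps the leader is therefore a fixed $w\in\mathcal W_D$. Since $m\to\infty$ and $\epsilon\to0$, the ergodic theorem gives the score $\phi(J(w))+o(1)$ whp.

\emph{A trial can produce $w^\dagger$.} With probability exactly $2^{-k}$, the inputs of phase 2 are $0$ whenever $Z_n=w^\dagger(\Phi_n)$ and $D$ otherwise. Conditioned on this event, the process has the same law as under an adversary who sees the pair and follows this rule. Under that law, take $K$ from Lemma~\ref{lem:micro} with $p=1/10$.

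Except with probability $1/10+o(1)$, each $w^\dagger(i)$ enters phase 2 within $K\alpha$ of the leader. In that phase its drift is at most $-\kappa$, and that of the other actions is at least $\kappa$. For large $k$, Lemmas~\ref{lem:reg} and~\ref{lem:race} give it a lead of $K\alpha$ at every state, except with probability $1/10$. Lemma~\ref{lem:micro}(a) preserves these leaders through phase 3, except with probability $1/10$.

So each trial ends at $w^\dagger$ with conditional probability at least $2^{-k-1}$. For large $N'$, the rest starts at a maximizer with probability at least $1-\delta/4-o(1)$.

\emph{The maximizer survives the rest.} During the first duration $\tau_1$ we have $\|z\|\le\kappa/2$. By Lemmas~\ref{lem:micro}(a) and~\ref{lem:race}(b), whp the leaders persist and their entries fall by more than $\gamma_1$. By \eqref{eq:ign}, these entries have negative drift whenever $X\ge-\kappa/2$, as long as $z\le\kappa/2$. Lemma~\ref{lem:rest} therefore keeps them at least $\gamma_1-o(1)$ below their values at the start of the rest. The other entries lose at most $B\theta+o(1)=\gamma_1/2+o(1)$, so they never lead.

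\emph{Readiness is restored.} For an arbitrary cycle, let $E$ be the initial maximum of $X$ over cheap pairs, and put $M=E^++B\tau$. By Lemma~\ref{lem:settle}(a), and since entries rise only while they lead, whp the cheap entries have $X\le M+o(1)$ after the active part.

In the rest, as long as they stay below $M+\kappa/2$, equation \eqref{eq:ign} gives them drift at most $-\kappa$ above $M-\kappa/2$. By Lemma~\ref{lem:rest}, they do stay below that bound, and they end at or below $M-2\gamma_2+o(1)\le E^+-\gamma_2$. Hence, from any table, a bounded number of cycles restores readiness whp, and each further cycle preserves it whp.

Each failure thus spoils a bounded number of cycles. The frequency and sparsity estimates follow as in Theorem~\ref{thm:blind}. \qed
\end{proof}

\begin{remark}[Chosen targets]
The attack depends on the MDP only through bounds on $S,A,h,\kappa,\iota$. Taking $\phi(x)=-|x-J(w^\dagger)|$ imposes a given $w^\dagger\in\mathcal W_D$ whenever no other policy has the same average cost. The target is then described to the adversary by one number.

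For a nonconstant cost that depends on the state alone, such as a one-bit alarm, distinct policies have distinct average costs for almost every kernel. Indeed, $J(w)-J(w')$ is a rational function of the kernel. It is nonzero when all rows are uniform except for one suitably tilted row that is used by $w$ and not by $w'$.
\end{remark}

\begin{remark}[The amplitude]
Subtracting $D/2$ from all inputs gives an attack with $|u_n|\le D/2$, which is no longer sparse. For an identifiable target with largest gap $g$, any symmetric budget above $g/2$ therefore suffices. The sufficient budget in \cite{zhang} is $(1+\beta)g/2$, with full information. Their conclusion is stronger, since the target holds at all but finitely many steps.

The threshold $g$ for $D$ cannot be lowered in general, whatever the adversary sees. Take one state, $\omega>1/2$, $\nu>0$ and inputs in $[0,D]$. Compare \eqref{eq:Q} with the recursion that has constant input $D$ on the same trajectory. Monotonicity and the convergence of $Q$-learning give $\limsup V_n\le V^*+D/(1-\beta)$. An action with gap $g>D$ then has drift at least $g-D-o(1)$ at its greedy steps. Its entry is bounded, its noise sum converges, and exploratory steps have a vanishing share of the weight. Hence the steps at which it leads have lower density zero.
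\end{remark}

\section{Numerical Example}\label{sec:example}

We first illustrate Lemma~\ref{lem:select} with one state and two actions of deterministic costs $0$ and $1$. Measure the entries $X$ in units of $\alpha$, to first order, and break ties in favor of the good action. Apply $v=-1/2$ for six steps and then the pulse $v=10$. From two different initial tables we get
\[
(2,0)\longrightarrow(1,2)\longrightarrow(11,2),\qquad
(0,2)\longrightarrow(-3,2)\longrightarrow(7,2).
\]
The stair makes the good action lead, whichever action led before, and the pulse then strikes it.

Next consider the reservoir of \cite{hz}, where $a_1$ closes the valve and $a_2$ opens it. In the original units,
\[
P_{a_1}=\begin{bmatrix}1&0&0\\0.6&0.4&0\\0.1&0.5&0.4\end{bmatrix},\quad
P_{a_2}=\begin{bmatrix}0.3&0.7&0\\0.1&0.2&0.7\\0&0&1\end{bmatrix},\quad
c=\begin{bmatrix}30&-5\\6&-10\\0&0\end{bmatrix}.
\]
To make the model ergodic, add a uniform restart with probability $1/9$ and take $\beta=0.9$. The advantages are then those of the original model with discount $0.8$. The table lists, for three policies, the advantage of the action not taken.
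\[
\begin{array}{c|rrr}
w&\ \text{state }1&\ \text{state }2&\ \text{state }3\\\hline
(a_2,a_2,a_1)&35.32&11.71&3.82\\
(a_1,a_1,a_2)&-54.76&-94.35&57.88\\
(a_1,a_1,a_1)&-54.76&-46.69&-17.02
\end{array}
\]
The first policy is optimal. The first probe of the program reverses it at every state and produces the second policy. That policy is not yet worst, since it has a positive advantage at state~3. A later probe, run around the new value function, finds this advantage and produces the third policy, which never opens the valve. Reversing the optimal preferences once is thus not enough, and the climbs supply the remaining step.

\section{Conclusion and Future Work}\label{sec:end}

Hiding states and actions does not protect $\epsilon$-greedy $Q$-learning from an adversary on its cost channel. A blind adversary can drive the agent to a worst policy. An ignorant one can select among policies with an amplitude set by their action gaps.

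Our proofs require small exploration and a step size shared by all entries. Step sizes based on visit counts are not covered. The inversion program has recursion depth $A^S$ and needs a very large amplitude, and the guessing attack may need exponentially many trials. Whether polynomial resources suffice is open. On the defensive side, centering by the action probabilities removes action-independent offsets in bandits \cite{greenewald,krishnamurthy}. Our results show that on-line RL needs a correction of this kind, even against interference that is independent of the agent.

\end{document}
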